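# Proportional Response with Spending Constraints Can Take Exponentially Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birnbaum, Devanur and Xiao extended the Proportional Response dynamics to Fisher markets with spending constraint utilities by adding a capping step. Take m goods, total budget 1, and the standard start in which every budget is split equally. Their analysis gives constant relative error in every price after O(log m / p\*_min) rounds, where p\*_min is the smallest equilibrium price, and ℓ₁ price error α after O(log m / α²) rounds. We show that, for this algorithm and this start, neither exponent can be improved. Fix any δ > 0.

- *There are markets with O(log T) buyers and goods, O(log T)-bit numbers and p\*_min ≥ T^(−1−δ) in which, in each of the first T rounds, some price and some buyer's bundle are off by a constant factor. The constants depend on δ. So the algorithm does not run in polynomial time, even for a small fixed relative accuracy.*
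- *There are markets with O(log(1/α)) buyers and goods in which the ℓ₁ price error stays at least α for α^(−2+δ) rounds.*
- *In the first family, one good is overpriced by a constant factor on geometric average over exponentially many rounds. We prove that this cannot happen in linear markets, or when the caps are applied lazily.*

## 1 Introduction

The Proportional Response (PR) dynamics is a distributed market algorithm with no step size and no state beyond the current bids. Birnbaum, Devanur and Xiao [BDX11] recognized it as entropic gradient descent on a convex program. From this they obtained an O(1/t) rate, and an extension to spending constraint utilities that they call *iterative PR and capping*.

Their objective weights each agent by its money. Hence their guarantees for individual goods and buyers degrade polynomially with the smallest price and the smallest budget, which can be exponentially small in the bit length of the data. They ask whether better rates hold for such notions of approximate equilibrium [BDX11, Section 5]. For spending constraint utilities we show that their bounds on prices are essentially optimal.

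### 1.1 The Market Model and the Capping Algorithm

There are n buyers and m goods, each good in unit supply. We need only one segment for each buyer and good. Buyer $i$ has budget $B_i$, gains utility $u_{ij}\ge0$ per unit of good $j$, and may spend at most $B_{ij}$ on it. Throughout, we assume that every good has positive utility for someone, that $\sum_{j:u_{ij}>0}B_{ij}\ge B_i$, and that $B_{ij}\ge B_i/m$. Linear markets are the case $B_{ij}=B_i$. In all theorems, $\sum_iB_i=1$.

Bids $b_{ij}$ determine prices $p_j=\sum_ib_{ij}$ and allocations $b_{ij}/p_j$. Equilibrium bids $b^\star$ minimize

$$\varphi(b)=\sum_jp_j\log p_j-\sum_{i,j}b_{ij}\log u_{ij}$$

subject to $\sum_jb_{ij}=B_i$ and $0\le b_{ij}\le B_{ij}$. The equilibrium prices $p^\star$ are unique by strict convexity. PR and capping is the gradient method for $\varphi$ with respect to the KL-divergence:

$$b_{ij}(0)=\frac{B_i}{m},\qquad b_{ij}(t+1)=\min\Big\{B_{ij},\ \lambda_i(t)\,b_{ij}(t)\frac{u_{ij}}{p_j(t)}\Big\},\tag{1}$$

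where $\lambda_i(t)$ makes the bids of buyer $i$ sum to $B_i$. It satisfies

$$\tfrac12\|p(t)-p^\star\|_1^2\le D(p(t)\,\|\,p^\star)\le\varphi(b(t))-\varphi(b^\star)\le\frac{\log m}{t}.\tag{2}$$

This follows from Theorem 3 and Lemmas 7 and 18 of [BDX11], whose proofs are unaffected by caps, together with $b^\star_{ij}\le m\,b_{ij}(0)$.

We use two further measures from that paper:

$$\eta(t)=\max_j\frac{|p_j(t)-p_j^\star|}{p^\star_j},\qquad \zeta(t)=\max_i\Big(1-\frac{u_i(t)}{\tilde u_i(t)}\Big).$$

Here $u_i(t)$ is the utility of buyer $i$, and $\tilde u_i(t)$ is the most she could obtain at prices $p(t)$. A relative error of at least $\eta\le1$ in good $j$ forces $D(p\,\|\,p^\star)\ge p_j^\star\eta^2/3$. So (2) gives

$$\eta(t)\le\eta\ \text{ for }\ t>\frac{3\log m}{\eta^2p^\star_{\min}},\qquad \|p(t)-p^\star\|_1\le\alpha\ \text{ for }\ t\ge\frac{2\log m}{\alpha^2}.\tag{3}$$

### 1.2 The Lower Bounds

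Our main result matches the dependence on $p^\star_{\min}$ in (3), up to an arbitrarily small loss in the exponent.

**Theorem 1.** *For every $\delta>0$ there is a $c>0$ such that, for all large $T$, there is a market with the following properties under (1).*

1. *It has $O_\delta(\log T)$ buyers and goods, and its data are rationals of $O_\delta(\log T)$ bits. Each buyer values at most two goods.*
2. *All budgets and equilibrium prices are at least $T^{-1-\delta}$.*
3. *$\eta(t)\ge c$ and $\zeta(t)\ge c$ for every $1\le t\le T$.*
4. *For some $T'\ge T$ and some good $j$, the geometric mean of $p_j(0),\dots,p_j(T'-1)$ is at least $(1+c)p_j^\star$.*

The number of rounds is thus exponential in the number of agents and in the bit length of the numbers. The bound holds in every round, so choosing the best iterate does not help. Nor is the delay hidden in a tiny initial bid: in round 1, each buyer bids an $\Omega_\delta(1)$ fraction of her budget on each good she values. The constant $c$ is very small, and we do not optimize it.

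The second bound in (3) has the right exponent too.

**Theorem 2.** *For every $\delta>0$ and all small $\alpha>0$, there is a market with $O_\delta(\log\frac1\alpha)$ buyers and goods and $O_\delta(\log\frac1\alpha)$-bit data on which (1) has $\|p(t)-p^\star\|_1\ge\alpha$ for all $1\le t\le\alpha^{-2+\delta}$.*

Consequently, none of the three error terms in (2) admits a bound $\mathrm{poly}(\text{input size})/t^{\gamma}$ with $\gamma>1$.

The idea is that a buyer whose bid sits at its cap forgets every price signal telling her to bid more. We arrange $2K$ buyers on a path and impose alternately high and low prices along it for $T$ rounds. Half of the buyers accumulate a distortion in their bids. The other half would accumulate the opposite distortion, but their caps erase it. Once the forcing stops, the $K$ distortions add up, and the good at the end of the path stays mispriced for $\Omega(KT)$ rounds. Two such goods then drive a new gadget that has $O(K)$ times less money.

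### 1.3 The Role of Capping

The *lazy* version of (1) has the same start but forgets nothing:

$$b_{ij}(t)=\min\Big\{B_{ij},\ \lambda_i(t)\prod_{s<t}\frac{u_{ij}}{p_j(s)}\Big\},\tag{4}$$

where again $\lambda_i(t)$ exhausts the budget. In a linear market, (1) and (4) are both ordinary PR.

**Theorem 3.** *In any market of Section 1.1, let $\ell=\log(m\sqrt T/p^\star_{\min})$ and suppose $T\ge\ell^2$. Under (4), every good $j$ satisfies*

$$\frac1T\sum_{t<T}\log\frac{p_j(t)}{p_j^\star}\le\frac{1+3\ell}{\sqrt T}.$$

This bound is one-sided and concerns averages. It suffices to show that the overpricing in Theorem 1(4) can last only polylogarithmically many rounds in $m/p^\star_{\min}$ for linear markets or lazy capping.

### 1.4 Related Work and Motivation

PR is due to Wu and Zhang [WZ07] and Zhang [Zha11]. The linear case of the convex program also appears in Shmyrev [Shm09]. Spending constraint utilities were introduced by Vazirani [Vaz10], who gave a polynomial time algorithm, and Végh [Vég16] gave a strongly polynomial one. Our markets are therefore easy to solve centrally.

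The closest work is [BDX11]. Later analyses of PR cover CES utilities [CCT18], quasilinear utilities [GK20], asynchronous updates [KLN23] and gross substitutes [CCT25]. Aktaş and Kroer [AK27] study a capped PR for public goods, including local linear convergence of a variant. These are convergence results. We know of no earlier lower bound for (1), and of no result deciding whether it needs a polynomial dependence on $1/p^\star_{\min}$.

Dragomir, Taylor, d'Aspremont and Bolte [DTdB22] proved that O(1/t) is optimal for Bregman methods under the smoothness condition of [BDX11]. Their objective and kernel are built for that purpose and do not come from a market. The distinction between greedy and lazy projection is classical [Zin03, Nes09], and (4) is dual averaging. Cai et al. [CFG+24] showed that failing to forget slows last-iterate convergence in games. Here forgetting is what causes the delay.

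Two ingredients are borrowed from other fields. Charging in parallel and discharging in series is the principle of the Marx generator in electrical engineering. Recursion (5) below is Lindley's recursion for a queue [Lin52].

**Organization:** Section 2 describes a class of markets as networks, and Section 3 builds the hard network. Section 4 deduces Theorems 1 and 2 from a key lemma, which is proved in Section 5. The appendix proves one inequality used there, and Theorem 3.

## 2 Markets as Networks of Valves

Fix $\varepsilon=1/1000$. Scaling all budgets and caps by a common factor scales all bids by that factor, so we normalize the total budget only at the end.

A *network* is a directed graph whose nodes are goods and whose arcs are called *valves*. Good $j$ has a size $C_j>0$. Valve $e$ has a strength $\mu_e>0$ and a margin $s_e\in[0,\varepsilon/2]$. We require $\sum_{e\ni j}\mu_e\le\varepsilon C_j$ for every $j$. The associated market has two kinds of buyers.

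- For each valve $e=(g\to h)$ there is a buyer with budget $2\mu_e$. Her utility rate is $C_g$ for $g$, with cap $\mu_e$, and $(1-s_e)C_h$ for $h$.
- For each good $j$ there is a buyer with budget $C_j-\sum_{e\ni j}\mu_e$ and rate 1 for $j$.

All other rates are zero, and all other caps equal the buyer's budget. Define

$$w_j(t)=\log\frac{p_j(t)}{C_j},\qquad Q_e(t)=\log\frac{b_{eh}(t)}{b_{eg}(t)},\qquad f_e(t)=\mu_e\tanh\frac{Q_e(t)}2 .$$

We call $Q_e$ the *load* and $f_e$ the *flow* of the valve. A valve is *open* if its load is at least 8, in which case $f_e\ge(1-\varepsilon)\mu_e$. Put $\hat s_e=-\log(1-s_e)$, so that $s_e\le\hat s_e\le(1+\varepsilon)s_e$.

**Lemma 4.** *The equilibrium prices are $p_j^\star=C_j$. For every valve $e=(g\to h)$ and $t\ge0$,*

$$Q_e(t+1)=\max\{0,\ Q_e(t)+w_g(t)-w_h(t)-\hat s_e\}.\tag{5}$$

*For $t\ge1$, let $y_j(t)$ be the net flow into $j$. Then*

$$p_j(t)=C_j+y_j(t),\qquad w_j(t)=\kappa_j(t)\,\frac{y_j(t)}{C_j}\quad\text{with }|\kappa_j(t)-1|\le\varepsilon.\tag{6}$$

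*Proof.* At prices $C$, a valve buyer weakly prefers $g$, so bidding $\mu_e$ on each of her two goods is optimal. These bids produce the prices $C$.

Before capping, (1) multiplies $b_{eh}/b_{eg}$ by $(1-s_e)e^{w_g-w_h}$. The cap is exceeded exactly when the resulting ratio is below 1, and then both bids become $\mu_e$. This is (5).

For $t\ge1$ her bids on $g$ and $h$ are $\mu_e-f_e$ and $\mu_e+f_e$, which gives $p_j=C_j+y_j$. Finally $|y_j|/C_j\le\varepsilon$, and $|\log(1+x)/x-1|\le\varepsilon$ for $0<|x|\le\varepsilon$. □

All prices are equal in round 0, so $Q_e(1)=\max\{0,\log(C_h/C_g)-\hat s_e\}$. Also, summing (5) along a directed path $P$ from $g$ to $h$ gives, for $t_1\le t_2$,

$$\sum_{e\in P}Q_e(t_2)\ge\sum_{e\in P}Q_e(t_1)+\sum_{t=t_1}^{t_2-1}\Big(w_g(t)-w_h(t)-\sum_{e\in P}\hat s_e\Big).\tag{7}$$

## 3 The Construction

Fix an integer $K\ge10^6$ with $4000K\le(K/6)^{1+\delta/2}$, and set

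$$a=\frac{\varepsilon^2}{8K},\qquad\sigma=\frac{\varepsilon a}{K},\qquad F_k=\Big(\frac{\varepsilon}{4K}\Big)^k=(4000K)^{-k}.$$

From now on, $O(\cdot)$ and $\Omega(\cdot)$ hide factors that depend only on $K$.

### 3.1 Levels and Pumps

The network has levels $0,\dots,L$. Level $k$ has two output goods, $X_k$ and $Y_k$.

Level 0 has goods $X_0,Y_0,Z$ of sizes $1/a$, $1/(2a)$ and $2^M/a$. The positive integer $M$ is chosen below as a function of $K$. The only valve of this level is $Y_0\to Z$, with strength $F_0=1$ and margin $4\varepsilon a$.

Level $k\ge1$ consists of two *pumps*. The upper pump has goods $G_1,H_1,\dots,G_K,H_K$ of size $4F_k/\varepsilon$, and the good $X_k$ of size $F_k/a$. Its valves are as follows.

| Name | Valves | Strength | Margin |
|---|---|---|---|
| pipes | $G_1\to H_1\to G_2\to\cdots\to H_K\to X_k$ | $F_k$ | $3\varepsilon a$ for the last, $\sigma$ for the others |
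| inlets | $X_{k-1}\to G_i$, for $i\le K$ | $2F_k$ | $\sigma$ |
| outlets | $H_i\to Y_{k-1}$, for $i\le K$ | $2F_k$ | $3a/2$ |

The lower pump is the mirror image. It has its own $2K$ internal goods, the letters $X$ and $Y$ are exchanged, and every valve is reversed.

The valves of level $k+1$ that meet $X_k$ all leave it, and their total strength is $4KF_{k+1}=\varepsilon F_k$. Those that meet $Y_k$ all enter it and have the same total strength. The requirement $\sum_{e\ni j}\mu_e\le\varepsilon C_j$ therefore holds at the outputs, and it is immediate at the other goods. By (6), for all $t\ge1$,

$$w_{X_k}(t),\ -w_{Y_k}(t)\ \in\ \begin{cases}[-2\varepsilon a,\ (1+\varepsilon)a]&\text{if }k\ge1,\\ [-3\varepsilon a,\ 3a]&\text{if }k=0.\end{cases}\tag{8}$$

Moreover, $w_{X_k}\le0$ when no flow enters $X_k$, and $w_{Y_k}\ge0$ when no flow leaves $Y_k$. Every valve outside level 0 has $Q_e(1)=O(1)$, independently of $M$.

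The network is acyclic. To see this, list $X_0$, the upper pumps of levels $1,\dots,L$, the lower pumps of levels $L,\dots,1$, and then $Y_0,Z$, ordering each pump along its pipes. Every valve points forward.

### 3.2 Pulses

Let $\Delta_k(t)=w_{X_k}(t)-w_{Y_k}(t)$. We say that level $k$ *emits a pulse of length* $T$ if

- **(P1)** $\sum_{t=1}^{T-1}\Delta_k(t)\ge1.8\,aT$;
- **(P2)** $\Delta_k(t)\le3a/2$ for all $t\ge2T$;
- **(P3)** all valves of level $k$ have load zero for all $t\ge200T$.

The key lemma says that a pump lengthens a pulse by a factor proportional to $K$.

**Lemma 5.** *There is a $T_{\min}$, depending only on $K$, with the following property. Suppose that level $k-1$ emits a pulse of length $T\ge T_{\min}$. Then there is an integer $\tau\in[KT/6,\,22KT]$ such that, in the upper pump of level $k$:*

- *(a) some pipe is open in each round $T\le t<\tau$;*
- *(b) $\sum_{t=1}^{t'-1}w_{X_k}(t)\ge0.9\,at'$ whenever $KT/6\le t'\le\tau$;*
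- *(c) all loads are zero for $t\ge\tau+T$.*

*The same holds for the lower pump, with its own $\tau$ and with $-w_{Y_k}$ in place of $w_{X_k}$.*

We postpone the proof to Section 5 and first draw the consequences.

**Lemma 6.** *For a suitable $M=O(1)$, each level $k$ emits a pulse of some length $T_k\ge T_{\min}$. For $k\ge1$,*

$$T_k\ge\frac K6\,T_{k-1}\qquad\text{and}\qquad\sum_{t=1}^{T_k-1}w_{X_k}(t)\ge0.9\,aT_k.\tag{9}$$

*Put $T_{-1}=1$. For $k\ge0$ and $T_{k-1}\le t<T_k$, some valve of level $k$ with strength $F_k$ is open, and no valve of a level below $k-1$ carries flow.*

*Proof.* The valve $Y_0\to Z$ has load at least $M\log2$ in round 1. By (8) and $0\le w_Z\le a$, its load falls by between $\varepsilon a$ and $5a$ per round until it reaches zero, where it stays. Let $T_0$ be the first round $t\ge1$ in which it is not open. Choose $M$ so large that $T_0\ge T_{\min}$ and $T_0\ge1+8/(\varepsilon a)$.

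The load is then zero from round $2T_0$ on, which gives (P2) and (P3). For $1\le t<T_0$, the net flow into $Y_0$ is at most $-(1-2\varepsilon)$. Hence $\Delta_0(t)\ge2a(1-3\varepsilon)-3\varepsilon a\ge1.99a$, which gives (P1).

For $k\ge1$, apply Lemma 5 with $T=T_{k-1}$, and let $T_k$ be the smaller of the two values of $\tau$. Part (b) gives (9) and (P1). One of the pumps carries no flow from round $T_k+T\le2T_k$ on. After that $\Delta_k\le(1+\varepsilon)a$ by (8), which gives (P2). Neither pump carries flow from round $23KT\le200T_k$ on, which gives (P3).

The last claim follows from the definition of $T_0$, part (a), (P3) and $K/6\ge200$. □

## 4 Distance from Equilibrium

**Lemma 7.** *If $0\le k\le L$ and $T_{k-1}\le t<T_k$, then $\|p(t)-C\|_1\ge F_k/2$, $\eta(t)=\Omega(1)$ and $\zeta(t)=\Omega(1)$.*

*Proof.* Take the open valve given by Lemma 6, and let $R$ be the set of goods reachable from its head. No valve leaves $R$, and by acyclicity the open valve enters $R$. Hence

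$$\sum_{j\in R}(p_j-C_j)\ge F_k/2.$$

Only goods of levels $k-2$ and higher meet a valve that carries flow. Their total size is $O(F_k)$, so one of them has relative error $\Omega(1)$.

For a valve $e=(g\to h)$, let $\gamma_e=\hat s_e+w_h-w_g$. This is the logarithm of the ratio between the buyer's bang-for-buck on $g$ and on $h$. The open valve has margin at least $\sigma$, and $y_jw_j\ge0$ for all $j$, so

$$\sum_ef_e\gamma_e=\sum_e\hat s_ef_e+\sum_jy_jw_j\ge\sigma F_k/2.$$

The valves that carry flow have total strength $O(F_k)$. Thus $f_e\gamma_e=\Omega(\mu_e)$ for some $e$.

Both bang-for-buck values of this buyer lie in $[1/2,2]$. Moving $f_e$ of her money from $h$ to $g$ respects her cap and, at the current prices, gains at least $f_e\gamma_e/2$. Her optimal utility is at most $4\mu_e$. Therefore $\zeta(t)=\Omega(1)$. □

*Proof of Theorem 1.* Let $L$ be the least integer with $(K/6)^L>T$. Then $T_L>T$ by (9), so Lemma 7 gives part 3. There are $O(L)$ buyers and goods, and all data are rationals of $O(L)$ bits, which gives part 1.

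The total budget is $\sum_jC_j=O(1)$. Every budget and every size is at least

$$F_L\ge(K/6)^{-L(1+\delta/2)}=\Omega(T^{-1-\delta/2}).$$

After normalization, this gives part 2 for large $T$.

Finally, $w_{X_L}(0)\ge0$ for large $T$, since $X_L$ is then smaller than the average good. Part 4 follows from (9) with $T'=T_L$. □

*Proof of Theorem 2.* Put $F=F_{L+1}$. Add a good $W$ of size $4F/\varepsilon$ and goods $W_1,W_2$ of size 1. Add three valves of margin zero: $X_L\to W$ of strength $2F$, and $W_1\to W$ and $W\to W_2$ of strength $F$.

The analysis of levels $0,\dots,L$ uses only one fact about the valves leaving $X_L$, namely that their total strength is at most $\varepsilon F_L$. So Lemma 6 still holds. The network is still acyclic, so the cut argument of Lemma 7 gives $\|p(t)-C\|_1\ge F/2$ for $1\le t<T_L$.

The load of $X_L\to W$ is always $O(1)$, by Lemma 8 below. Also $|w_{W_1}|,|w_{W_2}|\le2F$. Apply (7) to the path $X_L\to W\to W_2$ and use (9). For large $L$, the load of $W\to W_2$ in round $T_L$ is at least

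$$(0.9a-2F)T_L-O(1)\ge aT_L/2.$$

By (7) again, the total load on the path $W_1\to W\to W_2$ falls by at most $4F$ per round. It is therefore at least $aT_L/4\ge16$ for $T_L\le t\le aT_L/(16F)$. In each such round one of these two valves is open, so the price of $W_1$ or $W_2$ is off by at least $F/2$.

After normalization, the $\ell_1$ error is at least $c'F$ up to round $aT_L/(16F)$, where $c'=\Omega(1)$. Choose the largest $L$ with $c'F_{L+1}\ge\alpha$. Then $F=O(\alpha)$ and $T_L\ge(K/6)^L\ge F_L^{-1+\delta/2}$. The number of rounds is $\Omega(\alpha^{-2+\delta/2})$, which exceeds $\alpha^{-2+\delta}$ for small $\alpha$. □

## 5 Analysis of a Pump

It remains to prove Lemma 5. We use only (5)–(8), the sign and initial load bounds stated after (8), and (P1)–(P3). For $t\ge1$ these are relations among the $Q_e$, $f_e$ and $w_j$ that are preserved by reversing all valves, negating $w$ and exchanging $X$ with $Y$. So it suffices to treat the upper pump.

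Write $F=F_k$, $X=X_{k-1}$, $Y=Y_{k-1}$ and $X'=X_k$. No constant in this section depends on $M$. We first show that the inlets and outlets never fall far behind.

**Lemma 8.** *Every inlet and outlet has load $O(1)$ in every round. So does the valve $X_L\to W$ in the proof of Theorem 2.*

*Proof.* The only valve leaving $G_i$ has strength $F$. If the inlet $X\to G_i$ is open, then (6) and (8) give

$$w_{G_i}\ge(1-\varepsilon)(1-2\varepsilon)\varepsilon/4\ge3a\ge w_X,$$

so its load does not increase. Otherwise its load increases by at most 1. It therefore never exceeds $\max\{Q_e(1),9\}$. The same argument applies to $X_L\to W$.

Similarly, the only valve entering $H_i$ has strength $F$, so an open outlet forces $w_{H_i}\le-3a\le w_Y$. □

Let $S(t)$ be the total load of the $2K$ pipes. Define the *energy* of the pump by

$$E(t)=\sum_e\mu_e\,I(Q_e(t)),\qquad I(Q)=2\log\cosh(Q/2),$$

where $e$ ranges over its pipes, inlets and outlets. Since $Q-2\le I(Q)\le Q$ for $Q\ge0$, Lemma 8 gives

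$$|E(t)/F-S(t)|=O(1).\tag{10}$$

The energy is the contribution of the pump's valve buyers to $D(b^\star\|\,b(t))$. The next lemma is thus a local form of the potential argument in [Zha11, BDX11]. It is proved in Appendix A.

**Lemma 9.** *Let $t\ge1$ and $V\subseteq\{G_1,H_1,\dots,G_K,H_K,X'\}$. In round $t+1$, let $f_{\rm in}$, $f_{\rm out}$ and $f_{\rm pipe}$ be the total flows of the inlets, outlets and pipes, and let $x(V)$ be the net flow into $V$ through the pump's valves. Then*

$$E(t+1)-E(t)\le f_{\rm in}w_X(t)-f_{\rm out}\Big(w_Y(t)+\frac{3a}2\Big)-\sigma(f_{\rm in}+f_{\rm pipe})-(1-3\varepsilon)\frac{a\,x(V)^2}{F}.$$

*Proof of Lemma 5.* Let $\tau$ be the first round $t\ge T$ with $S(t)<16K$, or $\infty$ if there is none. Part (a) holds by this definition. Put $U=200T$. We take $T_{\min}$ large enough to absorb the $O(1)$ terms below.

*Step 1: the pipes are loaded in parallel.* The values $\hat s_e$ on the path $X\to G_i\to H_i\to Y$ sum to at most $1.6a$. By (7) and (P1), its total load in round $T$ is at least $0.2aT$. By Lemma 8, all but $O(1)$ of this lies on the pipe $G_i\to H_i$. Summing over $i$,

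$$S(T)\ge0.2KaT-O(1).$$

*Step 2: they drain in series.* The values $\hat s_e$ on the path $X\to G_1\to H_1\to\cdots\to X'$ sum to at most $6\varepsilon a$, and $w_X\ge-3\varepsilon a$. By (7) and Lemma 8, for $1\le t_1\le t_2$,

$$S(t_1)-S(t_2)\le\sum_{t=t_1}^{t_2-1}\big(w_{X'}(t)+9\varepsilon a\big)+O(1).\tag{11}$$

Each summand is at most $1.01a$ by (8). So $S(t)\ge0.03KaT-O(1)\ge16K$ for $T\le t\le KT/6$. Hence $\tau>KT/6\ge100U$.

*Step 3: the stored energy is bounded.* Apply Lemma 9 to the set $V$ of all the pump's goods, for which $x:=x(V)=f_{\rm in}-f_{\rm out}$. This gives

$$E(t+1)-E(t)\le\Big[x\,w_X(t)-(1-3\varepsilon)\frac{ax^2}F\Big]+f_{\rm out}\Big(\Delta_{k-1}(t)-\frac{3a}2\Big).$$

The bracket is at most $3aF$, because $|w_X|\le3a$. The last term is at most $2KF\cdot4.5a$, and it is nonpositive for $t\ge2T$ by (P2). Since $E(1)=O(F)$,

$$E(U)\le O(F)+600aFT+18KaFT\le19KaFT.$$

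*Step 4: the energy is released at nearly full speed.* For $t\ge U$ we have $w_X\le0\le w_Y$ by (P3). Lemma 9 then gives

$$E(t+1)-E(t)\le-\sigma(f_{\rm in}+f_{\rm pipe}+f_{\rm out})\le0.\tag{12}$$

Suppose also that $t+1<\tau$, so that some pipe is open in round $t+1$. Let $V$ consist of its head and all later goods along the pipes. Then $x(V)\ge(1-\varepsilon)F-f_{\rm out}$. For every real $y$ we have $(1-3\varepsilon)y^2\ge1.5y-0.565$. Taking $y=x(V)/F$ in Lemma 9,

$$E(t+1)-E(t)\le-1.5a\big(f_{\rm out}+x(V)\big)+0.565aF\le-0.93aF.$$

Consequently,

$$E(t')\le E(U)-0.93aF(t'-U-1)\qquad\text{for }U\le t'\le\tau.\tag{13}$$

Since $E\ge0$, Step 3 gives $\tau\le U+1+19KT/0.93\le22KT$.

Now let $KT/6\le t'\le\tau$. Combining (10), (11) and (13),

$$\sum_{t=U}^{t'-1}w_{X'}(t)\ge0.92a(t'-U)-O(1).$$

Rounds $1,\dots,U-1$ contribute at least $-2\varepsilon aU$, and $U\le t'/100$. This proves (b).

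*Step 5: the pump stops exactly.* We have $E(\tau)=O(F)$ by (10). By (12), each later round in which some load exceeds $\sigma/4$ lowers the energy by at least $\sigma F\tanh(\sigma/8)=\Omega(F)$. So all loads of the pump are at most $\sigma/4$ in some round $t$ with $\tau\le t\le\tau+O(1)$.

In that round $|w_{G_i}|,|w_{H_i}|\le\sigma/4$ by (6). Also $w_X\le0\le w_Y$ and $w_{X'}\ge-2\varepsilon a$. Hence $w_g-w_h-\hat s_e\le-\sigma/2$ for every valve $e=(g\to h)$ of the pump. By (5) we get $E(t+1)=0$, and by (12) the energy remains zero. This proves (c). □

## 6 Conclusion and Future Work

For PR and capping from the uniform start, both exponents in (3) are optimal, even on markets with logarithmically many agents. Several questions remain.

- The constant $c$ in Theorem 1 is small and depends on $\delta$. Can a price be wrong by a factor of 2 for exponentially many rounds?
- Theorem 3 bounds only average overpricing. Do the last iterates of lazy capping reach $\eta(t)\le\eta$ within $\mathrm{poly}(1/\eta,\log(m/p^\star_{\min}))$ rounds?
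- Our construction needs a growing number of levels. Does (1) reach constant relative error in polynomial time when the numbers of buyers and goods are fixed?

## A Missing Proofs

*Proof of Lemma 9.* A superscript $+$ denotes round $t+1$, and unmarked $Q_e,f_e,x_j,w_j$ refer to round $t$. Sums range over the valves and goods of the pump. Let $x_j$ be the net flow into $j$ through the pump's valves, and let $d_e=(f_e^+-f_e)^2/\mu_e$.

We have $I'(Q)=\tanh(Q/2)$ and $0\le I''\le1/2$. The standard inequality for smooth convex functions gives

$$I(Q^+)-I(Q)\le I'(Q^+)(Q^+-Q)-\big(I'(Q^+)-I'(Q)\big)^2.$$

If the maximum in (5) is attained at zero, then $f_e^+=0$. So in both cases of (5), for $e=(g\to h)$,

$$\mu_eI(Q_e^+)-\mu_eI(Q_e)\le f_e^+(w_g-w_h-s_e)-d_e.$$

Summing over the valves,

$$E^+-E\le f_{\rm in}w_X-f_{\rm out}w_Y-\sum_es_ef_e^+-\sum_jx_j^+w_j-\sum_ed_e.\tag{14}$$

By (6), $w_j=\kappa_jx_j/C_j$ for $j\ne X'$. At most $\varepsilon F$ further flow leaves $X'$, so $w_{X'}\ge\kappa_{X'}x_{X'}/C_{X'}-2\varepsilon a$. Note that $x^+_{X'}\ge0$ is the flow of the last pipe.

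By Cauchy–Schwarz, $(x_j^+-x_j)^2\le\varepsilon C_j\sum_{e\ni j}d_e$. Therefore

$$x_j^+x_j\ge(1-\varepsilon)(x_j^+)^2-\frac{(x_j^+-x_j)^2}{4\varepsilon}\ge(1-\varepsilon)(x_j^+)^2-\frac{C_j}4\sum_{e\ni j}d_e.$$

Multiply by $\kappa_j/C_j$ and sum over $j$. Each valve has two endpoints, so

$$\sum_jx_j^+w_j+\sum_ed_e\ge(1-2\varepsilon)\sum_j\frac{(x_j^+)^2}{C_j}-2\varepsilon a\,x^+_{X'}.$$

Substitute this into (14). The last term is absorbed by the margin of the last pipe, since $3\varepsilon a-2\varepsilon a\ge\sigma$. The pump's goods have total size $F/a+8KF/\varepsilon=(1+\varepsilon)F/a$. So, by Cauchy–Schwarz,

$$(1-2\varepsilon)\sum_j\frac{(x_j^+)^2}{C_j}\ge\frac{1-2\varepsilon}{1+\varepsilon}\cdot\frac{a\,x(V)^2}F\ge(1-3\varepsilon)\frac{a\,x(V)^2}F.$$

The lemma follows. □

*Proof of Theorem 3.* We use an exponential potential, as in the analysis of multiplicative weights. Let

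$$\theta=\frac1{\sqrt T},\qquad z_j(t)=\sum_{s<t}\log\frac{p_j(s)}{p^\star_j},\qquad\Psi(t)=\sum_jp_j^\star e^{\theta z_j(t)}.$$

Then $\Psi(0)=1$. Since $x^\theta\le1+\theta(x-1)$,

$$\Psi(t+1)-\Psi(t)\le\theta\sum_{i,j}\big(b_{ij}(t)-b_{ij}^\star\big)e^{\theta z_j(t)}.\tag{15}$$

The right side vanishes for $t=0$. Fix $t\ge1$ and a buyer $i$. Let $\beta>0$ be the least value of $u_{ij}/p^\star_j$ over goods with $b^\star_{ij}>0$, and put $r_j=u_{ij}/(\beta p_j^\star)$. Then $b^\star_{ij}>0$ implies $r_j\ge1$. By buyer optimality, $b^\star_{ij}<B_{ij}$ implies $r_j\le1$. For some $\Lambda>0$, rule (4) reads

$$b_{ij}=\min\{B_{ij},\ \Lambda B_i\,r_j^te^{-z_j}\}.$$

We separate the goods with $b_{ij}\ne b_{ij}^\star$ into three classes.

- If $b_{ij}<b_{ij}^\star$, then $r_j\ge1$ and the bid is below its cap. Since $b_{ij}\le B_i$, we get $e^{z_j}\ge\Lambda$.
- If $b_{ij}>b^\star_{ij}$ and $b_{ij}\ge e^{-\ell}B_i$, then $r_j\le1$, and so $e^{z_j}\le e^\ell\Lambda$.
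- The remaining goods have $b_{ij}<e^{-\ell}B_i$. They contribute at most $me^{-\ell}B_i\Psi/p^\star_{\min}=\theta B_i\Psi$ to the sum in (15).

Her total excess spending on the second class is at most her total shortfall on the first. Hence

$$\sum_j(b_{ij}-b^\star_{ij})e^{\theta z_j}\le\theta B_i\Psi+(e^{\theta\ell}-1)\sum_jb_{ij}^\star e^{\theta z_j}.$$

Since $\theta\ell\le1$, we have $e^{\theta\ell}-1\le2\theta\ell$. Summing over $i$ and using (15) gives $\Psi(t+1)\le\big(1+\theta^2(1+2\ell)\big)\Psi(t)$, so $\Psi(T)\le e^{1+2\ell}$. Finally $p_j^\star\ge e^{-\ell}$, so $\theta z_j(T)\le1+3\ell$, as claimed. □
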